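# An approximation scheme for submodular minimization on multi-sets with two variables per inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular minimization on multi-sets, subject to inequalities in at most two variables each, can be solved exactly when the inequalities are monotone. Suppose that $k$ variables meet all the non-monotone inequalities and that multiplicities are at most $U$. Trying all values of these variables costs a factor of $(U+1)^k$, and for exact optimization this is unavoidable.

We prove that the exponential factor can be made independent of $U$ as soon as any error is allowed. For every nonnegative submodular objective, strong branching on the monotonized relaxation finds a $(1+\epsilon)$-approximate solution with a tree of at most $4(1+1/\epsilon)^{2.78k}$ nodes. The objective need not be monotone, and the constraints need not have the round-up property.

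With a second algorithm for large factors, and with lower bounds, this determines the complexity for all $k$, $U$ and $\epsilon>0$. Up to polynomial factors it is
$$\exp\Big(\Theta\big(k\cdot\min\{\ln (U+1),\ \ln(1+1/\epsilon^2)\}\big)\Big).$$
The algorithms are deterministic. The lower bounds count value queries and hold for randomized algorithms.

## 1 Introduction

This paper determines how the multiplicities affect the cost of approximate submodular minimization under two variables per inequality constraints. At any prescribed accuracy they contribute only a fixed polynomial factor.

A multi-set on $V=\{1,\dots,n\}$ is a vector in $D=\prod_{i\in V}\{0,\dots,u_i\}$, where $1\le u_i\le U$. A function $f$ on $D$ is *submodular* if
$$f(x)+f(y)\ge f(x\wedge y)+f(x\vee y),$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Our objective $f$ is nonnegative, submodular and given by a value oracle. The problem, introduced by Hochbaum [6], is

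$$
\text{(SM2-multi)}\qquad
\begin{array}{ll}
\min & f(x)\\
\text{subject to} & a_{ij}x_i+b_{ij}x_j\ge c_{ij}\quad\text{for all }(i,j)\in A,\\
& x\in D .
\end{array}
$$

An inequality is *non-monotone* if $a_{ij}b_{ij}>0$, and *monotone* otherwise. A bound on a single variable has $b_{ij}=0$ and is monotone.

Hochbaum solves the problem exactly when all inequalities are monotone. She gives a 2-approximation when $f$ is monotone, or when half-integral solutions can be rounded up to feasible ones (the *round-up property*). Her running times are polynomial in $U$, and she notes that this cannot be reduced to $\log U$ unless P=NP.

Consider an instance that is close to the solvable case. Let $K$ be a set of $k$ variables that contains a variable of every non-monotone inequality. The choice $K=V$ is always allowed. Fixing the variables of $K$ leaves only monotone inequalities, so $(U+1)^k$ monotone problems suffice. For sets this is $2^k$. For multi-sets it is a polynomial in $U$ whose degree grows with $k$. We ask:

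> Can one approach the optimum in time whose exponential part depends on the number $k$ of distinct elements, and not on the number of their copies?

The usual method would be to coarsen the range of each variable. It does not apply here. If $f$ contains a term $L|x_1-x_2|$ with $L$ large, then changing one variable by one unit can cost far more than the optimum. Rounding the values of $f$ does not help either, since it destroys submodularity. The answer is nevertheless positive.

### 1.1 Related research

The factor 2 for submodular vertex cover was obtained by Goel et al. [5] and by Iwata and Nagano [9]. Goel et al. showed that polynomially many queries cannot improve it. Hochbaum [6] extended it to the cases of SM2-multi listed above, using the monotonizing technique of Hochbaum, Megiddo, Naor and Tamir [7].

The closest algorithm to ours is that of Iwata, Wahlström and Yoshida [10], which builds on Kolmogorov's bisubmodular relaxations [11]. It solves 2SAT with an integer-valued submodular cost in time $4^\Gamma$ times a polynomial, where $\Gamma$ is the additive gap of the relaxation. Dey et al. [3] proved a bound of the same form for strong branching on vertex cover. These bounds rest on each branching step gaining at least half a unit of cost, and $\Gamma$ is not bounded in terms of $k$. We show that a step gains a $1/(4k)$ *fraction* of the current gap, whatever the ranges of the variables. Encz, Mastrolilli and Vercesi [4] have analyzed branch-and-bound as an approximation scheme for knapsack and scheduling problems.

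Svitkina and Fleischer [14] obtained factors of order $\sqrt{n/\ln n}$ for submodular sparsest cut and related problems on sets, by adding a random linear function to the objective. Lemma 5 below adapts and derandomizes their idea. The hard functions in Section 7 are multi-set versions of those in [5, 14].

### 1.2 Contributions here

The main observation is a "round or branch" alternative, Lemma 3. Either some split of the range of one variable raises the relaxation's value on both sides, or at most $2k$ relaxed solutions can be merged into a good feasible one. The number of solutions merged does not depend on $U$.

**Summary of contributions:**

1. SM2-multi has a $(1+\epsilon)$-approximation in time $(1+1/\epsilon)^{2.78k}$ times a polynomial, for every nonnegative submodular objective (Theorem 1). For $k=O(\log (nU))$ this is a polynomial time approximation scheme.
2. For every integer $\lambda\ge1$, a factor of $O(1+\sqrt{k/\lambda})$ is attained in time $8^\lambda$ times a polynomial (Theorem 2). The factor does not grow with $U$, even logarithmically.
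3. Exact optimization needs $\Omega((U+1)^k)$ queries. For $\epsilon\le\frac12$ and $U\ge1/\epsilon$, a factor of $1+\epsilon$ needs at least $\frac12(14\epsilon)^{-k}-1$ queries (Theorem 3).
4. For all $k$, $U$ and $\epsilon$, the upper and lower bounds agree up to a constant in the exponent and a polynomial factor (Theorem 4).

## 2 Notations and preliminaries

We write OPT for the optimal value and $x^*$ for an optimal solution. The symbol poly denotes a polynomial of fixed degree in $n$, $U$ and the length of the constraints. Oracle calls and arithmetic operations have unit cost.

The set $K$ is given, and $k\ge1$. If it is not given, a maximal matching in the graph of non-monotone inequalities yields one of at most twice the minimum size.

We use the following known result. It combines the binarization of Hochbaum and Naor [8] with submodular minimization over a ring family [13].

**Fact** ([6, Sections 4.1 and 5.1]). *In time* poly *one can minimize a submodular function, of any sign, over the vectors of $D$ that satisfy a system of monotone inequalities, or find that there are none.*

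Such vectors are closed under $\wedge$ and $\vee$. Adding a function of a single variable to a submodular function preserves submodularity.

A *threshold* of variable $i$ is one of the numbers $\frac12,\frac32,\dots,u_i-\frac12$.

## 3 Some of the problems solved here

Table 1 lists the bounds by accuracy. The upper bounds apply to all the problems below.

| Approximation factor | Time, divided by poly | Queries needed, up to constants |
|---|---|---|
| $1$ | $(U+1)^k$ | $(U+1)^k$ |
| $1+\epsilon$, with $1/U\le\epsilon\le\frac12$ | $(1+1/\epsilon)^{2.78k}$ | $(14\epsilon)^{-k}$ |
| $\alpha\ge2$ | $2^{O(k/\alpha^2)}$ | $2^{\Omega(k/\alpha^2)}$ |

*Table 1. The worst-case complexity of SM2-multi.*

**Multi-set vertex cover.** The constraints are $x_i+x_j\ge c_{ij}$ on the edges of a graph, together with any monotone inequalities. The set $K$ is any vertex cover of the graph.

**Switching on multi-sets.** Each of $k$ goods is divided between two uses, so that $x_i+y_i=u_i$, and the cost is $f(x,y)$. The case $U=1$ is the switching problem of [9]. These constraints do not have the round-up property.

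**Sums of differently oriented terms.** Let the objective be a sum of nonnegative terms, each of which becomes submodular when the order is reversed on some of the variables of $K$. Introduce $y_i=u_i-x_i$ for $i\in K$, and in each term use $y_i$ for the reversed variables. This gives an instance of SM2-multi with the same $K$. It covers multi-label energies with arbitrary unary terms, Monge pairwise terms, and inverse Monge pairwise terms that touch $K$, provided all terms are nonnegative.

## 4 The monotonized relaxation and its rounding

### 4.1 Boxes

Following [6, 7], we take two copies of the variables. A pair $X=(p,q)\in D\times D$ is *admissible* if:

- both $p$ and $q$ satisfy every monotone inequality;
- for every non-monotone inequality $ax_i+bx_j\ge c$, we have $ap_i+bq_j\ge c$ and $aq_i+bp_j\ge c$.

The *cost* of the pair is $h(X)=\frac12(f(p)+f(q))$. The pair $X^*=(x^*,x^*)$ is admissible and has cost OPT.

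In the variables $(p,-q)$ all these inequalities are monotone and $h$ is submodular. Hence, for admissible $X=(p,q)$ and $Y=(p',q')$, the pairs
$$X\sqcap Y=(p\wedge p',\ q\vee q'),\qquad X\sqcup Y=(p\vee p',\ q\wedge q')$$
are admissible, and
$$h(X\sqcap Y)+h(X\sqcup Y)\le h(X)+h(Y).\tag{1}$$
The pair $\bar X=(q,p)$ is also admissible, and $h(\bar X)=h(X)$.

A *box* is an admissible pair with $p\le q$. For admissible $X$, the pair $X\sqcap\bar X=(p\wedge q,p\vee q)$ is a box. It costs no more than $X$ and has the same two values in each coordinate. So by the Fact we can minimize
$$h(X)+\sum_i\big(\varphi_i(p_i)+\varphi_i(q_i)\big)$$
over admissible pairs in time poly, for any functions $\varphi_i$, and obtain a box as the minimizer. The same holds after adding bounds on the variables.

Let $t$ be a threshold of $i$. A box is *above* $t$ if $p_i>t$, and *below* $t$ if $q_i<t$. In either case it *decides* $t$. A box above $t$ is above all smaller thresholds of $i$, and a box below $t$ is below all larger ones. A box *fixes* $i$ if it decides all thresholds of $i$, that is, if $p_i=q_i$.

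**Lemma 1.** *If a box $X=(p,q)$ fixes every variable of $K$, then $p$ and $q$ are feasible for SM2-multi, and one of them has value at most $h(X)$.*

**Proof:** Both vectors satisfy the monotone inequalities. For a non-monotone inequality with $i\in K$, we have $ap_i+bp_j=aq_i+bp_j\ge c$ and $aq_i+bq_j=ap_i+bq_j\ge c$. Finally, $h(X)$ is the average of the two values. ∎

### 4.2 Merging boxes

For boxes $X=(p,q)$ and $Y=(p',q')$ define
$$X\circ Y=(Y\sqcup X)\sqcap\bar X=\big((p'\vee p)\wedge q,\ (q'\wedge q)\vee p\big).$$
This moves each of $p'_i$ and $q'_i$ to the nearest point of $[p_i,q_i]$, so $X\circ Y$ is a box.

When $Y=(x,x)$ this is the rounding used in [7] and in [6, Lemma 3]. When $X$ is an optimal box, inequality (2) below is the usual persistency property, as in [11]. We need it for boxes that are not optimal.

**Lemma 2.** *Let $\mu$ be a lower bound on the cost of all admissible pairs. The box $X\circ Y$ decides every threshold that $X$ or $Y$ decides, and*
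$$h(X\circ Y)-\mu\le 2\,(h(X)-\mu)+(h(Y)-\mu).\tag{2}$$
*Consequently, the* merge *$Z=X_1\circ(X_2\circ(\cdots\circ X_r))$ of boxes $X_1,\dots,X_r$ decides every threshold that one of them decides, and*
$$h(Z)-\mu\le2\sum_{j=1}^r(h(X_j)-\mu).$$

**Proof:** Let $t$ be a threshold of $i$. If $X$ decides $t$, then so does $X\circ Y$, whose $i$th interval lies in $[p_i,q_i]$. Otherwise $p_i<t<q_i$, and moving a number to the nearest point of $[p_i,q_i]$ does not take it across $t$. In this case $X\circ Y$ decides $t$ whenever $Y$ does.

Two applications of (1) give
$$h(Y\sqcup X)\le h(X)+h(Y)-\mu,\qquad h(X\circ Y)\le h(Y\sqcup X)+h(\bar X)-\mu .$$
Together they give (2). The statement about $Z$ follows by induction on $r$. ∎

## 5 The approximation scheme

### 5.1 Rounding or branching

We work with any set $S$ of $s\ge1$ variables. The scheme uses $S=K$, and Section 6 uses smaller sets.

Suppose that a box exists, and let $\mu$ be the least cost of a box. This is also the least cost of an admissible pair. For $i\in S$ and a threshold $t$ of $i$, let $\nu(i,t)$ be the least cost of a box that decides $t$, or $\infty$ if there is none. It is the smaller of the relaxation's values with the added bound $x_i\le t-\frac12$ and with the added bound $x_i\ge t+\frac12$. Put
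$$\delta=\max_{i\in S,\ t}\ \nu(i,t)-\mu .$$
These quantities are computed in time poly. If the instance is feasible then $\delta<\infty$, because $X^*$ decides every threshold.

**Lemma 3.** *If $\delta<\infty$, then in time* poly *one can find a box that fixes every variable of $S$ and costs at most $\mu+4s\delta$.*

**Proof:** For each $(i,t)$ choose a box $X_{i,t}$ that decides $t$ and costs at most $\mu+\delta$. For each $i\in S$ keep at most two of these boxes:

- among the boxes $X_{i,t}$ that are above their own threshold $t$, the one with the largest $t$;
- among those that are below their own threshold, the one with the smallest $t$.

The first decides all thresholds in the first group, and the second decides all thresholds in the second group. Every threshold of $i$ is in one of the groups. At most $2s$ boxes are kept in all. By Lemma 2 their merge fixes $S$ and costs at most $\mu+2\cdot2s\delta$. ∎

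### 5.2 The algorithm

The algorithm is branch-and-bound with strong branching. A node is the original instance with added bounds on variables of $S$. Every box of a node is therefore a box of the original instance. We maintain the cheapest box found so far that fixes $S$, and call its cost $z$. A node is processed as follows.

1. Compute $\mu$ and $\delta$ for the node. If it has no box, or if $\delta=\infty$, discard it.
2. Apply Lemma 3 and update $z$.
3. If $z\le(1+\epsilon)\mu$, close the node.
4. Otherwise take a pair $(i,t)$ that attains $\delta$. Create two children, with the bounds $x_i\le t-\frac12$ and $x_i\ge t+\frac12$.

**Lemma 4.** *The tree has at most $4(1+1/\epsilon)^{2.78s}$ nodes. If the instance is feasible, the algorithm finds a box that fixes $S$ and costs at most $(1+\epsilon)\,\mathrm{OPT}$.*

**Proof:** Consider a node that reaches Step 4, with values $\mu$, $\delta$ and $z$ at that moment. Then $z>(1+\epsilon)\mu\ge0$, so its relative gap $g=1-\mu/z$ satisfies
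$$\frac{\epsilon}{1+\epsilon}<g\le1 .$$
After Step 2 we have $z\le\mu+4s\delta$, and thus $\delta/z\ge g/(4s)$.

Suppose that a child also reaches Step 4, with values $\mu'$, $z'$ and $g'$. Every box of the child decides the threshold $t$ of the split, so $\mu'\ge\nu(i,t)=\mu+\delta$. Also $0<z'\le z$. Therefore
$$g'=1-\frac{\mu'}{z'}\le1-\frac{\mu+\delta}{z}\le g\Big(1-\frac1{4s}\Big).$$

A node at depth $d$ that reaches Step 4 thus has $e^{-d/(4s)}>\epsilon/(1+\epsilon)$. This means $d<L$, where $L=4s\ln(1+1/\epsilon)$. All nodes have depth less than $L+1$, so their number is at most
$$2^{L+2}=4(1+1/\epsilon)^{(4\ln2)s}\le4(1+1/\epsilon)^{2.78s}.$$

Now follow the path of nodes whose bounds are satisfied by $x^*$. None of them is discarded, and each has $\mu\le\mathrm{OPT}$. The last one is closed in Step 3, and at that moment $z\le(1+\epsilon)\,\mathrm{OPT}$. ∎

**Theorem 1.** *For every $\epsilon>0$ and every nonnegative submodular objective, a deterministic algorithm finds a $(1+\epsilon)$-approximate solution of SM2-multi, or reports infeasibility, in time $(1+1/\epsilon)^{2.78k}\cdot\mathrm{poly}$.*

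**Proof:** Take $S=K$. If the root is discarded, the instance is infeasible. Otherwise Lemmas 3 and 1 show that it is feasible, and Lemmas 4 and 1 give the solution. ∎

## 6 Faster algorithms for larger factors

For a large factor $\alpha$, Theorem 1 takes time $2^{O(k/\alpha)}\cdot\mathrm{poly}$. We now reduce the exponent to $O(k/\alpha^2)$.

In this section the instance is feasible, $\lambda\ge1$ is an integer, and $\tau$ is a positive number with $\tau\ge\mathrm{OPT}$. The set $S$ has $s\ge\lambda$ variables. Lemma 2 is always used with $\mu=0$.

### 6.1 Deciding one threshold per variable

**Lemma 5.** *Given a threshold $t_i$ for each $i\in S$, in time $2^\lambda\cdot\mathrm{poly}$ one can find a box that decides all of them and costs at most $18\tau\sqrt{s/\lambda}$.*

**Proof:** Let
$$d_i(X)=\tfrac12\big(\operatorname{sgn}(p_i-t_i)+\operatorname{sgn}(q_i-t_i)\big).$$
For a box this is $\pm1$ if the box decides $t_i$, and $0$ otherwise. We collect boxes in rounds. Let $J$ be the set of $i\in S$ such that no collected box decides $t_i$, and let $r=|J|$.

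Suppose $r>\lambda$. Split $J$ into $\lambda$ blocks, each of size at least $r/(2\lambda)$. Construct a list of polynomially many vectors in $\{\pm1\}^J$ such that the coordinates of a random member $\xi$ are uniform and 4-wise independent [1]. Let $\Sigma$ consist of all vectors obtained from a member of the list by negating some of the blocks.

We use the fourth moment method [2]. For a block $B$, the sum $W=\sum_{i\in B}\xi_id_i(X^*)$ has $\mathbb EW^2=|B|$ and $\mathbb EW^4\le3|B|^2$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\sqrt{|B|/3}\ge\sqrt{r/(6\lambda)}.$$
Summing over the blocks, and giving each block its better sign, shows that some $\sigma\in\Sigma$ has
$$\sum_{i\in J}\sigma_id_i(X^*)\ge\sqrt{\lambda r/6}.\tag{3}$$

Choose a rational $\gamma$ between $3\tau/\sqrt{\lambda r}$ and $4\tau/\sqrt{\lambda r}$. For each $\sigma\in\Sigma$ minimize
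$$h(X)-\gamma\sum_{i\in J}\sigma_id_i(X)$$
over boxes, as in Section 4.1. For the vector in (3), the value at $X^*$ is at most $\tau-3\tau/\sqrt6<0$. So we find a box $X$ with a negative value, and we collect it.

If $X$ decides $\ell$ of the thresholds indexed by $J$, then $0\le h(X)<\gamma\ell$. Hence $\ell\ge1$, and
$$h(X)\le\sum_{j=r-\ell+1}^{r}\frac{4\tau}{\sqrt{\lambda j}} .$$
The boxes of all these rounds together cost at most $\sum_{j=1}^s4\tau/\sqrt{\lambda j}\le8\tau\sqrt{s/\lambda}$.

Once $r\le\lambda$, try all $2^r$ choices of sides for the remaining thresholds, and collect a cheapest box that decides them all. It costs at most $h(X^*)\le\tau$. The total cost is now at most $9\tau\sqrt{s/\lambda}$, and the merge of the collected boxes costs at most twice this. ∎

### 6.2 Fixing the variables

Binary search with Lemma 5 would fix all of $S$, but merging its $\log U$ boxes would lose a factor of $\log U$. We instead generate $O(\log (U+1))$ boxes by the weighted majority method [12], and merge only two of them.

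**Lemma 6.** *In time $2^\lambda\cdot\mathrm{poly}$ one can find a box that fixes at least $s/36$ variables of $S$ and costs at most $54\tau\sqrt{s/\lambda}$.*

**Proof:** Give weight 1 to every threshold of every $i\in S$, and let $T=\lceil13\log_2(U+1)\rceil$. For $j=1,\dots,T$ do the following.

1. For each $i\in S$ let $t_i$ be a weighted median of its thresholds. Thus the thresholds $t\le t_i$ carry at least half of the weight of $i$, and so do the thresholds $t\ge t_i$.
2. Use Lemma 5 to find a box $X_j$ that decides all the $t_i$.
3. Halve the weight of every threshold that $X_j$ decides.

The box $X_j$ decides all thresholds on one side of $t_i$, including $t_i$. So each round multiplies the total weight of $i$ by at most $3/4$. If a threshold is decided by $c$ of the boxes, then $2^{-c}\le U(3/4)^T$, and
$$c\ge T\log_2(4/3)-\log_2U\ge T/3 .$$

Fix $i\in S$. Call a threshold of $i$ *low* if at least $T/6$ of the boxes are above it, and *high* otherwise. Every high threshold has at least $T/6$ boxes below it. The boxes above the largest low threshold decide all low thresholds. The boxes below the smallest high threshold decide all high thresholds. If one of the two classes is empty, every box decides that class.

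By Lemma 2, the box $X_j\circ X_{j'}$ therefore fixes $i$ for at least $T^2/36$ ordered pairs $(j,j')$. Averaging over $i$ shows that some pair fixes at least $s/36$ variables, and we find it by trying all pairs. By (2) its cost is at most $3\cdot18\tau\sqrt{s/\lambda}$. ∎

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every integer $\lambda\ge1$, a deterministic algorithm approximates SM2-multi within a factor of $4+C_0\sqrt{k/\lambda}$ in time $8^\lambda\cdot\mathrm{poly}$.*

**Proof:** Theorem 1 with $\epsilon=k$ takes time poly and gives a solution of value $z_0\le(k+1)\mathrm{OPT}$. If $z_0=0$ it is optimal. Otherwise one of the numbers $z_0/2^j$, for $0\le j\le\log_2(k+1)$, lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. We run the procedure below with each of these as $\tau$ and return the best solution. A run is abandoned if a round of Lemma 5 finds no negative value. It suffices to analyze a run with $\mathrm{OPT}\le\tau\le2\,\mathrm{OPT}$.

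Start with $S=K$. While $|S|>\lambda$, collect a box from Lemma 6 and delete from $S$ the variables that it fixes. The collected boxes have total cost at most
$$54\tau\sqrt{k/\lambda}\ \sum_{j\ge0}(35/36)^{j/2}=O\big(\sqrt{k/\lambda}\big)\,\mathrm{OPT}.$$

If variables remain, apply Lemma 4 to them with $\epsilon=1$. This takes time $8^\lambda\cdot\mathrm{poly}$ and gives one more box, of cost at most $2\,\mathrm{OPT}$. The merge of all the boxes fixes $K$ and costs at most twice their total. Lemma 1 completes the proof. ∎

## 7 Lower bounds on the number of queries

The hard instances have $2k$ variables $x_1,\dots,x_k,y_1,\dots,y_k$, and $K$ consists of the $x_i$.

**Theorem 3.** *Suppose that a randomized algorithm makes at most $Q$ queries and, with probability at least $\frac12$, returns a $(1+\epsilon)$-approximate solution.*

*(a) Let $\epsilon\le\frac12$. If the algorithm works for all nonnegative monotone submodular objectives on $\{0,\dots,U\}^{2k}$ under the constraints $x_i+y_i\ge U$, then*
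$$Q+1\ \ge\ \frac12\Big(4e\epsilon+\frac e{U+1}\Big)^{-k}.$$
*If moreover $\epsilon\le1/(2kU)$, and in particular if the algorithm is exact, then $Q+1\ge\frac12(U+1)^k$.*

*(b) Let $\epsilon>0$. If the algorithm works for all nonnegative submodular objectives on $\{0,1\}^{2k}$ under the constraints $x_i+y_i=1$, then*
$$Q+1\ \ge\ \frac12\exp\Big(\frac{k}{2(2+\epsilon)^2}\Big).$$

**Proof:** Write $w=(x,y)$, let $|w|$ be the sum of its coordinates, and put $N=kU$. Choose $r\in\{0,\dots,U\}^k$ uniformly at random, and let $R=(r,U\mathbf 1-r)$. Define
$$w^+=\sum_j\max(w_j-R_j,0),\qquad w^-=\sum_j\max(R_j-w_j,0).$$
Then $|w|=N+w^+-w^-$ and $\|w-R\|_1=w^++w^-$. For $0<\eta\le\frac12$ let
$$G(w)=\min\{|w|,N\},\qquad G_r(w)=\min\{|w|,\ N,\ (1-\eta)N+w^+\}.$$

Both functions are monotone and submodular. To see this, identify a vector $w$ with the set containing the first $w_j$ copies of each element $j$. Then
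$$G_r(w)=\min\big\{N,\ \min\{|w\cap R|,(1-\eta)N\}+|w\setminus R|\big\},$$
and monotone submodular functions are closed under sums and under truncation at a constant.

If $G_r(w)\ne G(w)$, then $w^+<\eta N$ and $w^-<\eta N$, so
$$\|w-R\|_1<2\eta N.\tag{4}$$

Suppose that (4) has probability at most $\pi$ for every fixed $w$. Fix the algorithm's random bits and run it on $G$. Its queries and its output are at most $Q+1$ vectors that do not depend on $r$. Except with probability $(Q+1)\pi$, none of them satisfies (4). The run on $G_r$ is then identical, and its output $w$ has $G_r(w)=G(w)$. If no such output is $(1+\epsilon)$-approximate, it follows that $Q+1\ge1/(2\pi)$. The argument is unchanged if $|w|/2$ is subtracted from both functions.

(a) Take $f=G_r$ and $\eta=\epsilon$. Every feasible $w$ has $G(w)=N$. The vector $R$ is feasible and has value $(1-\epsilon)N<N/(1+\epsilon)$.

To bound $\pi$, put $\rho=2\epsilon U$. Inequality (4) implies $\sum_i|x_i-r_i|<\rho k$. Since $\sum_{j\in\mathbb Z}e^{-|j|/\rho}\le1+2\rho$, Markov's inequality bounds the probability of this event by
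$$e^k\prod_{i=1}^k\mathbb E\,e^{-|x_i-r_i|/\rho}\le\Big(\frac{e(1+2\rho)}{U+1}\Big)^k\le\Big(4e\epsilon+\frac e{U+1}\Big)^k.$$
If $\epsilon\le1/(2N)$, then (4) forces $w=R$, and we may take $\pi=(U+1)^{-k}$.

(b) Take $U=1$ and $f(w)=G_r(w)-|w|/2$, and define $\eta$ by $1-2\eta=1/(2+\epsilon)$. The function $f$ is submodular. It is nonnegative, since $|w|\le2N$ and
$$(1-\eta)N+w^+\ge\tfrac12(N+w^+)\ge\tfrac12|w|.$$
Every feasible $w$ has $G(w)-|w|/2=k/2$, which is $2+\epsilon$ times $f(R)$.

For fixed $w$, the distance $\|w-R\|_1$ is a sum of $k$ independent terms in $[0,2]$, each with mean 1. Inequality (4) says that it falls more than $k/(2+\epsilon)$ below its mean. By Hoeffding's inequality we may take $\pi=\exp\big(-k/(2(2+\epsilon)^2)\big)$. ∎

The three theorems combine as follows.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For $k,U\ge1$ and $\epsilon>0$, let*
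$$H=k\cdot\min\{\ln(U+1),\ \ln(1+1/\epsilon^2)\}.$$
*Then SM2-multi can be approximated within $1+\epsilon$ deterministically in time $e^{CH}\cdot\mathrm{poly}$. Every randomized algorithm that attains this factor with probability at least $\frac12$ makes at least $\frac12e^{cH}-1$ queries in the worst case.*

**Proof:** We begin with the upper bound. Enumeration takes time $(U+1)^k\cdot\mathrm{poly}$, which accounts for the first term of the minimum. For $\epsilon\le6$ we have $\ln(1+1/\epsilon)=O(\ln(1+1/\epsilon^2))$, and Theorem 1 accounts for the second.

For $\epsilon>6$ use Theorem 2 with $\lambda=\lceil4C_0^2k/\epsilon^2\rceil$. The factor is at most $4+\epsilon/2\le1+\epsilon$. The time is $e^{O(k/\epsilon^2)}\cdot\mathrm{poly}$, and in this range $1/\epsilon^2\le2\ln(1+1/\epsilon^2)$.

For the lower bound let $M=\min\{U+1,1/\epsilon\}$, so that $H\le k\ln(1+M^2)$. If $M\ge(5e)^2$, Theorem 3(a) gives
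$$2(Q+1)\ge\Big(\frac M{5e}\Big)^k\ge M^{k/2}\ge e^{H/6}.$$
Otherwise $H=O(k)$. Since also $H\le k/\epsilon^2$, we have $H=O(k/(2+\epsilon)^2)$, and Theorem 3(b) applies. ∎

## 8 Conclusions

Multiplicities make exact SM2-multi harder, raising the cost of $k$ variables that meet all non-monotone inequalities from $2^k$ to $(U+1)^k$. For approximation their effect is limited. Beyond about $1/\epsilon$ copies of an element, further copies add only a polynomial factor. This holds for every nonnegative submodular objective and every system with two variables per inequality, and the monotonized relaxation is the only optimization subroutine needed.

The constant in the exponent remains open. As $\epsilon\to0$ we need $(1/\epsilon)^{2.78k}$ nodes, up to a factor depending on $k$, whereas the lower bound has exponent $k$.

## References

1. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7 (1986).
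2. B. Berger. The fourth moment method. *SIAM J. Comput.* 26 (1997).
3. S. S. Dey, Y. Dubey, M. Molinaro, P. Shah. A theoretical and computational analysis of full strong-branching. arXiv:2110.10754.
4. K. I. Encz, M. Mastrolilli, E. Vercesi. Branch-and-bound algorithms as polynomial-time approximation schemes. *ICALP* 2025; arXiv:2504.15885.
5. G. Goel, C. Karande, P. Tripathi, L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. *FOCS* 2009.
6. D. S. Hochbaum. Complexity and approximations for submodular minimization problems on two variables per inequality constraints. arXiv:1010.1945.
7. D. S. Hochbaum, N. Megiddo, J. Naor, A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming* 62 (1993).
8. D. S. Hochbaum, J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM J. Comput.* 23 (1994).
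9. S. Iwata, K. Nagano. Submodular function minimization under covering constraints. *FOCS* 2009.
10. Y. Iwata, M. Wahlström, Y. Yoshida. Half-integrality, LP-branching, and FPT algorithms. *SIAM J. Comput.* 45 (2016); arXiv:1310.2841.
11. V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Appl. Math.* 160 (2012); arXiv:1005.2305.
12. N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.* 108 (1994).
13. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* 80 (2000).
14. Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40 (2011); arXiv:0805.1071.
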